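# THE EXACT RATE OF THE INVARIANCE PRINCIPLE, UNIFORMLY OVER WEIGHTED SUP-NORMS

Claude

*Autonomous unpublished manuscript*

Let $S_k$ be the partial sums of independent copies of a random vector $X$ in $\mathbb R^d$ with mean zero and identity covariance. The Kolmogorov distance between $\sup_{k\ge n}\|S_k\|_k$ and its Gaussian analogue, maximized over all sequences of norms, is determined up to an additive term of order $n^{-1/2}$ and constant factors depending on the law of $X$. No moment beyond the second is assumed. The distance tends to zero if and only if $E[|X|^2;|X|>x]=o(1/\log\log x)$. It is $O(n^{-1/2})$ if and only if $E|X|^3<\infty$.

*AMS subject classification.* Primary 60F17, 60F05, 60G50.

*Key words and phrases.* Invariance principle, weighted sup-norm, Berry–Esseen bound, boundary crossing.

**1. Introduction.** Let $X,X_1,X_2,\dots$ be independent, identically distributed vectors in $\mathbb R^d$ with mean zero and identity covariance. Set $S_k=X_1+\dots+X_k$ and let $W_k$ be a standard Wiener process observed at integer times. Define

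$$\Delta_n=\sup\big|P(S_k\in K_k\text{ for all }k\ge n)-P(W_k\in K_k\text{ for all }k\ge n)\big|,\tag{1.1}$$

where the supremum is over all sequences of closed convex sets with $K_k=-K_k$. Equivalently, $\Delta_n$ is the supremum, over all sequences of norms, of the Kolmogorov distance between $\sup_{k\ge n}\|S_k\|_k$ and $\sup_{k\ge n}\|W_k\|_k$. For $d=1$ these are the statistics $\sup_{k\ge n}|S_k|/q_k$ with arbitrary positive weights. Let $\Delta_n^*$ denote (1.1) without the symmetry requirement. Finally put

$$\delta(x)=E[|X|^2;|X|>x],\qquad L(x)=E\big[|X|^2\min(1,|X|/x)\big],\tag{1.2}$$

$$\psi_n=L(\sqrt n)+\sup_{x\ge1}\delta(x\sqrt n)\log\log(e^ex).\tag{1.3}$$

O'Reilly [15] characterized by an integral test the continuous weights, monotone near the endpoints, for which the empirical, inverse empirical and partial sum processes converge in a weighted sup-norm. For partial sums he assumed a third moment and remarked that it could be dropped; see [4] for later developments. In these results the weight is fixed. When it varies with the sample size, two moments no longer suffice. Einmahl [7] showed that the Darling–Erdős theorem, which concerns square root weights, holds with its classical normalization exactly when

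$$\delta(x)\log\log x\to0\qquad(x\to\infty).\tag{1.4}$$

Dierickx and Einmahl [5] treated the Euclidean norm in $\mathbb R^d$.

Rates have been obtained mainly in two ways. For $d=1$, three moments and Lipschitz boundaries, Nagaev [14] and Sakhanenko [17] proved bounds of order $n^{-1/2}$ which grow with the Lipschitz constant. (Their boundaries may be asymmetric and start at time zero, so their theorems are not contained in ours.) Irregular boundaries can be handled by coupling. The coupling bounds are of order $n^{-1/8}$ under three moments [3], [6] and $n^{-1/2}\log n$ under exponential moments [13].

In this paper it is shown that, for every law with mean zero and identity covariance,

$$c\min(1,\psi_n)-Cn^{-1/2}\le\Delta_n\le C\psi_n,\tag{1.5}$$

with positive constants depending on the law but not on $n$. Since $\psi_n\ge cn^{-1/2}$, this determines the order of $\Delta_n+n^{-1/2}$. In particular, (1.4) is necessary and sufficient for convergence uniformly over all weights. A finite third moment is necessary and sufficient for the Berry–Esseen rate, with no logarithmic loss and no regularity of the norms in $k$. For the single sum $S_n$, two-sided estimates of this type are classical [11], but the answer differs: there the rate $n^{-1/2}$ does not require a third moment [12].

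Section 2 contains preliminary results, chiefly a bound on the number of near-maxima of a random walk relative to an arbitrary boundary. In Section 3 the walk is compared with a Gaussian walk having truncated covariances, a device used in [9], [7] and [5]. The comparison applies Lindeberg's method to the dyadic decomposition familiar from [13]. The two halves of (1.5) are proved in Sections 4 and 5, and Section 6 returns to the empirical processes.

**2. Preliminary results.** In Sections 2–4 constants depend only on $d$ and on a majorant of $\delta$ tending to zero. By monotone limits it suffices to treat finitely many constraints, each a polytope with nonempty interior.

Call a law *admissible* if it has mean zero and covariance between $I/2$ and $2I$, and is either Gaussian or satisfies $E[|\xi|^2;|\xi|>x]\le2\delta(x)$ for all $x$. The central limit theorem holds uniformly over these laws. We use the following known results.

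(A) For a sum of $k$ independent copies of an admissible $\xi$, the error of normal approximation on convex sets is at most $Ck^{-1/2}E|\xi|^3$ [2].

(B) Given independent centered vectors $\xi_j$ and $a>0$, their partial sums can be coupled with those of independent Gaussian vectors having the same covariances so that the maximal discrepancy exceeds $a$ with probability at most $Ca^{-3}\sum E|\xi_j|^3$ [6].

(C) A sum of $k$ independent copies of a bounded vector with nonsingular covariance lies in any given unit ball with probability at most $C(1+k)^{-d/2}$. Here $C$ depends on $d$, the bound and the least eigenvalue [8].

(D) The points of a convex set within distance $a$ of its complement form a set of standard Gaussian measure at most $Ca$. This set meets a cube of side $m$ in volume at most $Cam^{d-1}$.

A walk is *$R$-bounded* if it has at most $R^2$ independent, identically distributed admissible steps, which are either Gaussian or bounded by $2R$. For a sum $\xi$ of $\ell$ such steps, differentiation of the moment generating function gives

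$$E|\xi|^2e^{|\xi|/R}\le C\ell.\tag{2.1}$$

Fix a unit vector $e$. A *height function* is a function $g$ on $\mathbb R^d$ with Lipschitz constant 2 such that $g(x+\tau e)=g(x)+\tau$.

**LEMMA 2.2.** *Let $(\xi_j,g_j)$, $j\le J$, be independent pairs, where the $g_j$ are random height functions and the $\xi_j$ are sums over consecutive groups of $\ell$ steps of an $R$-bounded walk. Put $T_j=g_j(z+\xi_1+\dots+\xi_{j-1})$. Call $j$ an $(r,s)$-peak if $T_i\le T_j+r$ for $i<j$ and $T_i\le T_j+s$ for $i>j$. Let $\nu(z)$ be the expected number of peaks. Then for $r,s\ge\sqrt\ell$,*

$$R^{-d}\int e^{-|z|/R}\nu(z)\,dz\le Crs/\ell.\tag{2.3}$$

PROOF. Let $N(\ell;r,s)$ be the supremum of the left side over all such systems with nonrandom $g_j$, the unused $\xi_J$ being omitted. Split the indices into residue classes modulo $k+1$. A peak is also a peak of its own class. Conditioning on the pairs in a class, and on those preceding its first member, shows that

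$$\text{the left side of (2.3) is at most }(k+1)N(k\ell;r,s).\tag{2.4}$$

It therefore suffices to bound
$$A=\sup\{\ell N(\ell;r,s)/(rs):\ \ell\ge\ell_0,\ r,s\ge\sqrt\ell\}$$
for some constant $\ell_0$. For fixed $R$ this is finite. Write $\rho=\sqrt\ell$. By (2.4) with $k=[\min(r,s)^2/\ell]$, we lose at most a factor 2 by assuming $\min(r,s)\le2\rho$.

Suppose $s\le2\rho$. For $j<J$ let $E_j=\{T_i\le T_j+r,\ i<j\}$ and $U_j=\max_{i>j}T_i-T_j$. Let $V_j$ be the value of $U_j$ when $\xi_j$ is replaced by 0. Then $(E_j,V_j)$ is independent of $\xi_j$, and $|U_j-V_j|\le2|\xi_j|$.

Let $a$ be a large constant. If $|\xi_j+(a+3)\rho e|\le\rho$, then $U_j\le V_j-(a+1)\rho$. For $\ell\ge\ell_0(a)$ the central limit theorem thus gives
$$P(E_j,\ V_j\le a\rho)\le C_aP(E_j,\ U_j\le-\rho).$$
At most $1+r/\rho$ of the events on the right can occur together, since the corresponding $T_j$ decrease by at least $\rho$ each time and stay within $r$ of the first.

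Next let $v=2^ia\rho$, $i\ge0$. A peak with $v<V_j\le2v$ requires $|\xi_j|\ge v/4$. Its probability is at most
$$C\ell v^{-2}P(E_j,\ V_j\le2v)\le C\ell v^{-2}P(E_j,\ U_j\le3v).$$
Sum over $j$, integrate over $z$, and use $N(\ell;r,3v)\le3Arv/\ell$. Summing over $i$ then gives
$$N(\ell;r,s)\le(C_a+CA/a)\,r/\rho .$$

If instead $r\le2\rho$, substitute $z'=z+\xi_{j-1}$ in the $j$th integral. Now $\xi_{j-1}$ enters only the $T_i$ with $i<j$ and the weight, which it changes by a factor between $e^{-|\xi_{j-1}|/R}$ and $e^{|\xi_{j-1}|/R}$. The same argument applies with the two sides exchanged and (2.1) in place of Chebyshev's inequality.

Hence $A\le C_a+CA/a$, and a large $a$ completes the proof. ∎

We need this in an integrated form. Consider consecutive time intervals $B=(b',b'']$ of length $\ell$, with a nonrandom height function $g_k$ for each of their times, and put $g_B=\max_{k\in B}g_k$. Let $Y',Y''$ be random paths which agree at the endpoints of the intervals, where their increments are those of an $R$-bounded walk. Assume that the initial value and the pairs of increment paths over the intervals are independent, and that the oscillations on each interval have mean $O(\sqrt\ell)$. Given a ball of radius $R$, let $H_B(x;r,s)$ be the event that

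- $x-Y'_{b'}$ lies in the ball;
- $g_k(x+Y'_k-Y'_{b'})\le r$ for all $k$ in the earlier intervals;
- $g_k(x+Y''_k-Y''_{b''})\le s$ for all $k$ in the later intervals.

**LEMMA 2.5.** *If $f_B\le g_B$ are height functions and $r,s\ge\max(h,\sqrt\ell)$, then*

$$\sum_B\int_{|f_B|\le h}P(H_B(x;r,s))\,dx\le CR^{d-1}hrs/\ell.\tag{2.6}$$

*If $r\ge s\ge\sqrt\ell$, then*

$$\sum_B\int_{-s\le g_B\le r}\big[P(H_B(x;s,r))+P(H_B(x;r,s))\big]dx\le CR^{d-1}rs^2/\ell.\tag{2.7}$$

PROOF. By conditioning and translation, let the paths start at 0 and the ball be centered there. At the cost of a factor 2, intersect $H_B$ with the independent event that both oscillations on $B$ are at most $C\sqrt\ell$. Substitute $z=x-Y'_{b'}$, and let $T_B(z)$ be the smaller of $\max_{k\in B}g_k(z+Y'_k)$ and $\max_{k\in B}g_k(z+Y''_k)$. These variables have the form required in Lemma 2.2, and on our event $|T_B(z)-g_B(x)|\le C\sqrt\ell$.

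In (2.6) it follows that $B$ is a $(Cr,Cs)$-peak. Peaks do not change as $z$ moves parallel to $e$, while $|f_B|\le h$ selects a segment of length $2h$ on each such line. Integrating over the lines which meet the ball and using (2.3) proves (2.6).

In (2.7) the region $|g_B|\le C_1s$ is covered by (2.6). For suitable constants $C_1,C_2$, on the remaining region $B$ is the first (respectively the last) interval with $T_B(z)>C_2s$. Thus $B$ is determined by $z$ and the paths. Moreover $0<\max_BT_B(z)\le Cr$, which selects a segment of length at most $Cr$ on each line. This region contributes at most $CR^{d-1}r$. ∎

Write $L_\xi,\delta_\xi$ for the functions (1.2) formed from an admissible $\xi$. Since $L_\xi(x)=x^{-1}\int_0^x\delta_\xi$, Hardy's inequality gives, for $p>1$,

$$\sum_{\ell=1,2,4,\dots}\sqrt\ell\,L_\xi(\sqrt\ell)^p\le C_p\int_0^\infty\delta_\xi^p\le C_pE|\xi|^3.\tag{2.8}$$

Let $\mathcal G(A,\rho)$ be the class of locally Lipschitz $g$ such that, for all $x$ and all unit $v$, the derivative of $\tau\mapsto g(x+\tau v)$ on $[-\rho,\rho]$ has supremum norm and total variation at most $A(\rho+|x|)$.

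**LEMMA 2.9.** *Let $\xi$ be admissible with $E|\xi|^3<\infty$. Let $\sigma$ be a sum of $\ell=\rho^2$ independent copies of $\xi$, and let $\zeta$ be centered Gaussian with the covariance of $\sigma$. There are odd polynomials $P_\ell$ of degree at most three with coefficients $O(L_\xi(\rho))$, and numbers $e_\ell$ with $\sum_{\ell=1,2,4,\dots}e_\ell\le CE|\xi|^3$, such that for $g\in\mathcal G(A,\rho)$*

$$\big|Eg(\sigma)-Eg(\zeta)\{1+P_\ell(\zeta/\rho)\}\big|\le A\rho e_\ell,\qquad|Eg(\zeta)P_\ell(\zeta/\rho)|\le CA\rho^2L_\xi(\rho).\tag{2.10}$$

PROOF. The case $\ell=1$ is trivial. Let $\Sigma$ be the covariance of $\xi$, $\sigma_i$ a sum of $i$ copies, and $\zeta_v$ an independent $N(0,v\Sigma)$ vector. We first show that if $i,v\le\ell$, $v>0$ and $i+v\ge\ell/4$, then

$$|\nabla^2_yEg(y+\sigma_i+\zeta_v)|\le CA(1+v^{-d/2})(1+|y|/\rho).\tag{2.11}$$

By Fubini's theorem and polarization, the second derivatives of $g$ are measures with mass at most $CA\rho^{d-1}(\rho+|x|)$ in a cube of side $\rho$ at $x$. This gives (2.11) when $v\ge\ell/8$.

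Otherwise, condition on the indices and values of the summands whose norm exceeds a large constant. The remaining $i'$ summands are bounded and uniformly nondegenerate. Split them, and $\zeta_v$, into two independent halves. By (C), each half has density at most $C(1+v^{-d/2})(1+i')^{-d/2}$. If the total is $x$ and its conditional mean is $m$, one half deviates from its mean by at least $|x-m|/2$. So the conditional density of the total is at most
$$C(1+v^{-d/2})(1+i')^{-d/2}(1+|x-m|/\rho)^{-d-2}.$$
Now sum over cubes. Since $E|m|^2\le C\ell$ and $P(i'<i/2)\le e^{-c\ell}$, (2.11) follows.

Put $f_k(y)=Eg(y+\sigma_{\ell-1-k}+\zeta_k)$, so that
$$Eg(\sigma)-Eg(\zeta)=\sum_{k=0}^{\ell-1}[Ef_k(\xi)-Ef_k(\zeta_1)].$$
We have $|\nabla f_k(y)|\le CA(\rho+|y|)$. For $k=0$, an additional smoothing by $\zeta_v$ with $v=\rho^{-2/(d+1)}$ bounds the term by $CA(\rho\sqrt v+v^{-d/2})\le CA\rho^{d/(d+1)}$.

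For $k\ge1$, use half of $\zeta_k$ in (2.11) and put further derivatives on the other half. This gives $|\nabla^{2+j}f_k(y)|\le CAk^{-j/2}$ for $|y|\le\rho$ and $j\le3$. With the gradient bound it also gives $|f_k(y)-f_k(0)-y\cdot\nabla f_k(0)|\le CA|y|^2$ for all $y$. Set
$$\kappa_k=E[\xi^{\otimes3};|\xi|^2\le k],\qquad\eta_k=E\min(|\xi|^4/k,|\xi|^2)\ge c/k.$$
Taylor's formula yields

$$Ef_k(\xi)-Ef_k(\zeta_1)=\tfrac16\kappa_k\cdot\nabla^3f_k(0)+O(A\eta_k).\tag{2.12}$$

In particular these terms are $O(AL_\xi(\sqrt k))$, and their absolute values sum to $O(A\ell L_\xi(\rho))$.

Apply this crude estimate to the third derivatives of $Eg(\cdot+\zeta_{k/2})$, which lie in $\mathcal G(CAk^{-3/2},\rho)$, keeping the other half of $\zeta_k$ as smoothing. With $\Theta=\nabla^3Eg(\cdot+\zeta)(0)=O(A/\rho)$ we get
$$|\nabla^3f_k(0)-\Theta|\le CA\min\{k^{-1/2},\ \ell L_\xi(\rho)k^{-3/2}\}.$$
As $|\kappa_k|\le\rho L_\xi(\rho)$, replacing $\nabla^3f_k(0)$ by $\Theta$ throughout (2.12) costs $CA\rho^2L_\xi(\rho)^{3/2}$. Replacing $\sum_{k<\ell}\kappa_k$ by $\ell\kappa_\ell$ then costs at most
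$$CA\big(1+E[|\xi|^4;|\xi|\le\rho]\big)\le CA\sum_{k\le\ell}\eta_k.$$
Gaussian integration by parts writes $\ell\kappa_\ell\cdot\Theta/6$ as $Eg(\zeta)P_\ell(\zeta/\rho)$. Thus (2.10) holds with
$$e_\ell=C\Big\{\rho^{-1/(d+1)}+\rho L_\xi(\rho)^{3/2}+\rho^{-1}\sum_{k\le\ell}\eta_k\Big\}.$$
The bound on $\sum e_\ell$ follows from (2.8) and $\sum_kk^{-1/2}\eta_k\le CE|\xi|^3$. ∎

**3. The truncated partial sum process.** Let $n$ be a power of two and $t_i=2^in$. Call $(0,n]$ epoch 0 and $(t_{i-1},t_i]$ epoch $i$. Put
$$\mu_i=\sqrt{t_i}\,E[|X|;|X|>\sqrt{t_i}]\le\delta(\sqrt{t_i}).$$

We truncate without introducing a drift. Let $m$ be the mean of $X1\{|X|\le\sqrt{t_i}\}$. With probability $|m|/(|m|+\sqrt{t_i})\le\mu_i/t_i$, independently of $X$, replace this truncated vector by $-\sqrt{t_i}\,m/|m|$. The result $X^{(i)}$ is centered and bounded by $\sqrt{t_i}$. If $\Sigma_i$ is its covariance, then

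$$P(X^{(i)}\ne X)\le2\mu_i/t_i,\qquad\|\Sigma_i-I\|\le C\delta(\sqrt{t_i}).\tag{3.1}$$

For large $n$ all these laws are admissible. Set $\beta_i=t_i^{-1/2}E|X^{(i)}|^3$ and $\lambda_i=t_i^{-1/4}E|X^{(i)}|^{5/2}\ge\beta_i$. Geometric summation and the Cauchy–Schwarz inequality give

$$\sum_i(\mu_i+\beta_i)\le CL(\sqrt n),\qquad\lambda:=\sum_i\lambda_i\le CL(\sqrt n)^{1/2}.\tag{3.2}$$

Let $W^*$ be the Gaussian walk whose steps in epoch $i$ have covariance $\Sigma_i$.

**THEOREM 1.** *Let $X$ have mean zero and identity covariance, and let $n$ be a power of two. For closed convex sets $K_k$,*
$$\big|P(S_k\in K_k\text{ for all }k>n)-P(W_k^*\in K_k\text{ for all }k>n)\big|\le CL(\sqrt n)^{1/2}.$$
*If $K_k=-K_k$ for all $k$, the bound improves to $CL(\sqrt n)$.*

PROOF. We may assume that $n$ is large and that the constraints stop at the end $N$ of an epoch. By (3.1) and (3.2), the steps of $S$ may be replaced by their truncations.

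*Step 1: reduction to a volume.* Make the epochs Gaussian one at a time, in increasing order. By (A), epoch 0 costs $C\beta_0$. Consider epoch $i\ge1$, written $(t,2t]$.

The density $p$ of $W_t^*$ on the event that the constraints up to time $t$ hold is log-concave, by Prékopa's theorem on marginals [16]. It is even in the symmetric case, and it is dominated by the density of $W_t^*$. Hence $p=\int1\{p>y\}\,dy$, where the nonempty level sets are convex and lie in balls of radii $R(y)\ge\sqrt t$ with $\int R(y)^d\,dy\le C$.

Rename the closure of one level set $K_t$, and let $R$ be the corresponding radius. For paths with $y_t=0$ put
$$F(y)=\operatorname{Vol}\{z:z+y_k\in K_k,\ t\le k\le N\}.$$
Let $\varepsilon$ be the change in $EF$ when epoch $i$ is made Gaussian. By (3.2) it suffices to prove

$$|\varepsilon|\le CR^d\lambda_i\tag{3.3}$$

in general, and

$$|\varepsilon|\le CR^d(\beta_i+\beta_{i+1}+\lambda\lambda_i)\tag{3.4}$$

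in the symmetric case.

*Step 2: one scale at a time.* For $\ell=1,2,4,\dots,t$, let $Y^\ell$ agree with the walk at multiples of $\ell$ in the epoch and at all times after it. Between these multiples use linear interpolation plus independent Gaussian bridges with step covariance $\Sigma_i$. Thus $Y^1$ is the walk. Making the total increment of $Y^t$ over the epoch Gaussian costs $CR^d\beta_i$, by (A).

Fix $\ell=\rho^2<t$, and pass from $Y^\ell$ to $Y^{2\ell}$ from left to right, one block $B$ of length $2\ell$ at a time. Let $F_B(\omega)$ be the value of $F$ when the increment path on $B$ is $\omega$, the earlier increments are those of $Y^{2\ell}$, and the later ones are those of $Y^\ell$. We call the increments outside $B$ the *background*. For two paths with the same endpoint put
$$Q(\omega,\omega')=\sum_BE[F_B(\omega)-F_B(\omega')].$$

Let $\omega$ have increments $x_1,x_2$ over the two halves of the block, with Gaussian bridges. Let $\omega'$ have the same bridges and the increments $\frac12(x_1+x_2)\pm\zeta_0$, where $\zeta_0$ is an independent $N(0,\ell\Sigma_i/2)$ vector. Define $G(x_1,x_2)=EQ(\omega,\omega')$. If $\sigma_1,\sigma_2$ are independent sums of $\ell$ steps and $\zeta_1,\zeta_2$ are their Gaussian counterparts, then

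$$EF(Y^\ell)-EF(Y^{2\ell})=EG(\sigma_1,\sigma_2),\qquad EG(\zeta_1,\zeta_2)=0.\tag{3.5}$$

The second identity holds because $\omega$ and $\omega'$ then have the same law.

*Step 3: regularity of $G$.* We claim that

$$G(\cdot,x_2)\in\mathcal G\big(C\rho^{-1}(R+|x_2|)^{d-1}(1+|x_2|/\rho)^2,\ \rho\big),\tag{3.6}$$

and likewise with the variables exchanged.

Fix finitely many unit vectors $e$ such that every unit vector $v$ has $v\cdot e\ge\frac12$ for one of them. If $h_k$ is the support function of $K_k$, then
$$g_k^e(x)=\sup\{(v\cdot x-h_k(v))/(v\cdot e):\ |v|=1,\ v\cdot e\ge\tfrac12\}$$
is a convex height function, and $K_k=\bigcap_e\{g_k^e\le0\}$. We omit the superscript.

In the volume $F_B$, use the position $x$ at the left end of $B$ as the variable of integration. Fix $x_2$, $\zeta_0$ and the bridges, and let $x_1$ range over the ball of radius $\rho$ about a point $x_0$. Let $s$ be $2\rho+|x_2|+|\zeta_0|$ plus the supremum norm of the bridges, and put $r=|x_0|+s$. Both paths stay within $s$ of the segment $[0,x_0]$ and end within $s$ of $x_0$.

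Partition $x$-space into cubes of side $s$. Call a cube *active* for $B$ if, for some $x$ in it and some such $x_1$, the constraints outside $B$ hold and exactly one of $x+\omega$, $x+\omega'$ satisfies those in $B$. By convexity, for some $e$ we then have $-2s\le g_B\le2r$ at $x$ or at $x+x_0$. In the first case $H_B(x;2s,2r)$ occurs. In the second case $H_B(x+x_0;2r,2s)$ occurs, with the ball translated by $x_0$.

The same statements hold at every point of the cube if $r,s,R$ are replaced by $Cr,Cs,R+Cs$. By (2.7), the expected number of active cubes, summed over $B$, is at most $Cs^{-d}(R+s)^{d-1}rs^2/\ell$.

Inactive cubes contribute nothing to $F_B(\omega)-F_B(\omega')$. When $x_1$ moves by $\tau v$, each point of either path moves by $c\tau v$ for some fixed $c\in[0,1]$. On a line parallel to $v$, the points of a cube satisfying all constraints therefore form an interval whose length is the positive part of a concave, 1-Lipschitz function of $\tau$. The derivative of this length is bounded by 1 and has variation at most 4.

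Each active cube thus contributes at most $Cs^{d-1}$ to the size and variation of the derivative. The expected total is at most $C(R+s)^{d-1}rs/\ell$. Averaging over $\zeta_0$ and the bridges proves (3.6).

Now apply Lemma 2.9 to each variable in (3.5), using (2.1) to average the constant in (3.6). With $L_i=L_{X^{(i)}}$ this gives

$$EG(\sigma_1,\sigma_2)=\Gamma_\ell+O\big(R^{d-1}\{e_\ell+\rho L_i(\rho)^2\}\big),\tag{3.7}$$

where
$$\Gamma_\ell=EG(\zeta_1,\zeta_2)\{P_\ell(\zeta_1/\rho)+P_\ell(\zeta_2/\rho)\},\qquad|\Gamma_\ell|\le CR^{d-1}\rho L_i(\rho).$$
By (2.8) the remainders sum to $O(R^d\beta_i)$. Since $\rho L_i(\rho)\le\rho^{1/2}E|X^{(i)}|^{5/2}$, we also have $\sum_\ell\rho L_i(\rho)\le C\sqrt t\,\lambda_i$. This proves (3.3).

*Step 4: cancellation.* Suppose the sets are symmetric. Define $\tilde Q,\tilde G$ like $Q,G$, but with the increments of $W^*$ as the entire background. Then $\tilde G$ is even. As $P_\ell$ is odd, $G$ may be replaced by $G-\tilde G$ in $\Gamma_\ell$.

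Put $L_*=L_i+L_{i+1}$ and $\gamma=1/(4d+8)$. We show in Step 5 that if $\omega,\omega'$ have the same endpoint and supremum norms at most $r$, where $r\ge2\rho$, then

$$|Q-\tilde Q|\le CR^{d-1}\rho\,(r/\rho)^C\Big\{\lambda+\sum_u\log^C(2u/\ell)\,L_*(\sqrt u)^{\gamma/2}\Big\}.\tag{3.8}$$

Here $u$ runs over the powers of two in $[\ell,t)$.

Consequently $|\Gamma_\ell|$ is at most $CR^{d-1}\rho L_i(\rho)$ times the expression in braces. The terms containing $\lambda$ sum to $O(R^d\lambda\lambda_i)$. For $\rho\le x=\sqrt u$,
$$\rho L_i(\rho)\le\min\{C\rho,\ xL_*(x)\}\le CxL_*(x)^{1-\gamma/4}(\rho/x)^{\gamma/4}.$$
Summing first over $\ell$ and then using (2.8) bounds the other terms by
$$CR^{d-1}\sum_u\sqrt u\,L_*(\sqrt u)^{1+\gamma/4}\le CR^d(\beta_i+\beta_{i+1}).$$
This gives (3.4).

*Step 5: proof of (3.8).* We make the background Gaussian in growing windows about $B$. Put $D_\ell=\Omega_\ell=B$. For $2\ell\le u<t$, let $D_u$ be the dyadic interval of length $u$ containing $B$. Let $\Omega_u$ be its union with its two neighbors, with times up to $t$ removed. Put $\Omega_t=(t,4t]$. Let $Q_u$ be $Q$ with the increments in $\Omega_u\setminus B$ replaced by those of $W^*$, so that $Q_\ell=Q$. Only points $x$ with $|g_B(x)|\le2r$ for some $e$ contribute to these quantities.

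To compare $Q_t$ with $\tilde Q$, condition on the path up to time $2t$. The next epoch is Gaussian, so Step 1 and (3.3) apply to all subsequent epochs. They show that the conditional probability of the remaining constraints changes by at most $C\lambda$. By (2.6),
$$|Q_t-\tilde Q|\le C\lambda R^{d-1}r^3/\ell.$$

Now fix $u<t$ and write $D=D_u$, $\Omega=\Omega_{2u}$, $L=L_*(\sqrt u)$. Let $I_B(x)$ indicate that the constraints in $D\setminus B$ hold. Let $\Pi,\Pi'$ be the probabilities that those outside $D$ hold under the backgrounds of $Q_u,Q_{2u}$, given the increments in $D\setminus B$ and outside $\Omega$. It remains to bound, for each $e$,

$$\sum_B\int_{|g_B|\le2r}E\big[I_B(x)\,|\Pi-\Pi'|\big]\,dx.\tag{3.9}$$

First we compare $\Pi$ and $\Pi'$. On $\Omega\setminus\Omega_u$, apply (B) to the steps truncated at $\sqrt u$ and centered. Apply Kolmogorov's inequality to the remainders and to the change of covariance, and use common bridges. This couples the backgrounds within $L^{1/4}\sqrt u$, except with probability $CL^{1/4}$.

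For $u\ge2\ell$, a Gaussian interval of length $u$ separates $D$ from each changed part. If the coupled paths give different outcomes, the increment over one of these intervals lies in one of two shells of the kind in (D). These shells have width $CL^{1/4}\sqrt u$ and are independent of that increment. Hence

$$|\Pi-\Pi'|\le CL^{1/4}.\tag{3.10}$$

For $u=\ell$ it is $x$ that must lie in such a shell, so (3.10) holds on average over any cube of side at least $\rho$.

Next we localize. Let $M_0$ be the sum of the oscillations on the components of $D\setminus B$. Let $M$ be the sum of the oscillations of both backgrounds on the components of $\Omega\setminus D$. These are independent of each other and of the increments outside $\Omega$.

The intervals $D$ fall into boundedly many classes. In each class the law of $M$ is fixed, and either the windows $\Omega$ are consecutive intervals of length $6u$ in the epoch or there is just one window. Within a class write $H(x,m)$ for $H_\Omega(x;m,m)$ with the radius enlarged to $R+m$. If all constraints outside $B$ hold from $x$, then $H(x',m)$ occurs whenever $m\ge2(r+M_0+M+|x-x'|)$.

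Put $\Xi(m)=(1+m/R)^{d-1}m^2/u$. By (2.6), which is immediate for a single window,

$$\sum_D\int_{|f_D|\le h}P(H(x,m))\,dx\le CR^{d-1}h\,\Xi(m)\tag{3.11}$$

for height functions $f_D\le g_D$ and $m\ge\max(h,3\sqrt u)$.

Splitting the steps at $\sqrt u$ gives $M\le M'+M''$, where $M'/\sqrt u$ has bounded moments of every order. The steps are bounded by $2R$, so the inequalities of Doob and Rosenthal give $E\,\Xi(M'')\le CL$. With $a=L^{-\gamma}\sqrt u$ it follows that

$$E\,\Xi(M)\le C,\qquad L^{1/4}\Xi(a)+E[\Xi(M);M>a]\le CL^\gamma.\tag{3.12}$$

Since $M_0/\sqrt u$ has Gaussian tails, we can choose $j=C(\log(2u/\ell)+|\log L|)$ so that
$$E[(1+M_0/\sqrt u)^{d+1};\ M_0>j\sqrt u]\le L\ell/u.$$
Apply (3.11) with $f_D=g_B$ separately for each of the at most $u/\ell$ positions of $B$ in $D$. This shows that $\{M_0>j\sqrt u\}$ contributes at most $CR^{d-1}\rho(r/\rho)^CL$ to (3.9).

On $\{M_0\le j\sqrt u\}$, partition $x$-space into cubes $\mathcal Q$ of side $j\sqrt u$. Applying (2.6) to the Gaussian walk in $D$, with radius $Cj\sqrt u$, gives

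$$\sum_{B\subset D}\int_{\mathcal Q\cap\{|g_B|\le2r\}}E[I_B(x);M_0\le j\sqrt u]\,dx\le C(j\sqrt u)^{d-1}r^3/\ell.\tag{3.13}$$

Put $m_1=C(j\sqrt u+r)$. A cube contributes only if $|g_D|\le m_1$ throughout it. For $x,x'\in\mathcal Q$,
$$|\Pi-\Pi'|\le|\Pi-\Pi'|\,1_{H(x',2a+m_1)}+2P\big(M>a,\ H(x',2M+m_1)\,\big|\,\text{increments outside }\Omega\big).$$
Use (3.10) and (3.13), average over $x'\in\mathcal Q$, and sum over cubes and over $D$ by (3.11). For $u=\ell$ use the averaged form of (3.10), which costs a factor $j$. The remaining part of (3.9) is then at most
$$Cj\,\frac{r^3}{\ell}\,\frac{m_1}{j\sqrt u}\,R^{d-1}\Big\{L^{1/4}\Xi(2a+m_1)+E[\Xi(2M+m_1);M>a]\Big\}.$$
By (3.12) this is at most $CR^{d-1}\rho(jr/\rho)^CL^\gamma$. Finally $j^CL^\gamma\le C\log^C(2u/\ell)L^{\gamma/2}$, and summation over $u$ proves (3.8). ∎

**4. The Gaussian process.** It remains to restore the covariance. This is the source of the iterated logarithm in (1.3).

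**THEOREM 2.** *If $X$ has mean zero and identity covariance, then for all $n$*
$$\Delta_n\le C\psi_n,\qquad\Delta_n^*\le C\{\psi_n+L(\sqrt n)^{1/2}\}.$$

PROOF. We may assume that $n$ is large. Apply Theorem 1 with $t_0$ the power of two in $[n/2,n)$, and put $\delta_i=\delta(\sqrt{t_i})$. Since $\sup_i\delta_i\log(i+2)\le C\psi_n$, it suffices to show that the probabilities for $W^*$ and $W$ differ by at most $C\sup_i\delta_i\log(i+2)$.

For $0\le s\le1$, obtain $W^s$ by multiplying the steps of $W$ in epoch $i$ by $I+s(\Sigma_i^{1/2}-I)$. The constraints define a polyhedron in path space. The derivative in $s$ of its probability is, up to sign, the flux of $\partial_sW^s$ through its facets.

Consider the facets belonging to epoch $i\ge1$. Let $\zeta$ be the increment of $W^s$ over epoch $i-1$. For $j<i$ let $\sqrt{t_j}M_j$ be the norm of its increment over epoch $j$, and let $\sqrt{t_i}M_i$ be its oscillation over epoch $i$. By (3.1), throughout epoch $i$,
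$$|\partial_sW_k^s|\le v:=C\sum_{j\le i}\delta_j\sqrt{t_j}\,(1+M_j).$$

Discard the constraints in epoch $i-1$ and after epoch $i$, and condition on the increments outside epoch $i-1$. The constraints of epoch $i$ now say that $\zeta$ lies in a polytope $K$. Hyperplanes coming from different times are almost surely distinct. So the conditional flux is at most $\int_{\partial K}v\varphi$, where $\varphi$ is the density of $\zeta$, times the indicator of the retained earlier constraints.

The function $v\varphi$ changes by a bounded factor over a distance $\sqrt{t_i}/(1+M_{i-1})$, and the outward prisms over the facets of $K$ are disjoint. Hence
$$\int_{\partial K}v\varphi\le Ct_i^{-1/2}\int_{K^c}(1+M_{i-1})\,v\varphi .$$
Let $A_i$ be the event that the constraints before epoch $i-1$ hold and one in epoch $i$ fails. The total flux is at most
$$C\sum_{i\ge1}\sum_{j\le i}2^{-(i-j)/2}\delta_j\,E[(1+M_{i-1})(1+M_j);A_i].$$

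The $M_j$ have uniformly Gaussian tails, so the expectation is at most $CP(A_i)\log(i+1)+Ci^{-2}$. On $A_i$ the first failure occurs in epoch $i-1$ or $i$, so $\sum P(A_i)\le2$. The required bound follows on integrating over $s$. ∎

**5. Necessary and sufficient conditions.** In this section constants may depend on the law of $X$.

**THEOREM 3.** *If $X$ has mean zero and identity covariance, then for all $n$*
$$\Delta_n\ge c\min(1,\psi_n)-Cn^{-1/2}.$$

PROOF. Slabs are allowed in (1.1), and $\psi_n$ is at most a constant times the sum of its values for the coordinates of $X$. So we may take $d=1$, and also $n$ large. Write $m=\sqrt n$. It suffices to prove

$$\Delta_n\ge cL(m)-C/m\tag{5.1}$$

and, for every $x\ge1$,

$$\Delta_n\ge c\min\{1,\ \delta(xm)\log\log(e^ex)\}-CL(m).\tag{5.2}$$

For (5.1) we use the overshoot of a constant boundary, in the manner of Wald's identity. Let $\theta=\pi/(2m)$, and let $\tau$ be the first $k\ge n$ with $|S_k|>m$. For $n\le k\le2n$ set
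$$a_k=E[\cos\theta S_k;\tau>k],\qquad b_k=E[\sin\theta S_k;\tau>k],\qquad p_k=P(\tau>k).$$
By Donsker's theorem these differ by $o(1)$, uniformly in $k$, from their values for the Wiener process. Its density on survival is even and unimodal on $[-m,m]$, so the conditional mean of the cosine is at least $2/\pi$. Thus $\max_k|b_k|\to0$, and for large $n$ we have $p_k\ge c$ and $a_k\ge p_k/2$. Also
$$a_{k+1}=a_kE\cos\theta X-b_kE\sin\theta X-E[\cos\theta S_{k+1};\tau=k+1].$$

Put $w=e^{-\theta^2/2}$ and $f(z)=\cos z-1+z^2/2\ge0$. Then
$$E\cos\theta X=w+Ef(\theta X)+O(n^{-2}),\qquad|E\sin\theta X|\le CL(m)/n.$$
On $\{\tau=k+1,\ |X_{k+1}|\le2m\}$ the variable $-\cos\theta S_{k+1}$ is nonnegative. Let $o_k$ be its integral over this event. We obtain
$$a_{k+1}-wa_k\ge p_k\big\{\tfrac12Ef(\theta X)-P(|X|>2m)\big\}+o_k-o(L(m)/n)-Cn^{-2}.$$
For $|z|>\pi$ we have $f(z)/2-1\ge(1/4-2/\pi^2)z^2$, and $1/4>2/\pi^2$. Also $f(z)\ge cz^2$ for $\pi/2<|z|\le\pi$. The expression in braces is therefore at least $c\delta(m)/n$.

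Ladder heights have finite mean when the variance is finite, so the overshoots of the walk over positive levels form a tight family ([10], Chapters XI and XVIII). Together with Donsker's theorem this gives a constant $y_0$ with the following property. For $y_0\le y\le m/12$, with probability at least $c$ the walk enters $(m-2y,m-y]$ at a time in $[n,3n/2]$ before $\tau$. By Kolmogorov's inequality, the expected number of $k\in[n,2n)$ with $k<\tau$ and $S_k\in[m-3y,m]$ is then at least $cy^2$.

From such a position, a step in $(6y,12y]$ gives $-\cos\theta S_{k+1}\ge3y/m$. The same holds at the lower boundary. Summing over $y=m/12,m/24,\dots$ yields
$$\sum_ko_k\ge\frac cmE[|X|^3;|X|\le m]-\frac Cm.$$

Let $\tilde a_k$ be defined like $a_k$ for the Gaussian walk. Its conditional mean overshoots are bounded, so $\sum_k|\tilde a_{k+1}-w\tilde a_k|\le C/m$. Since $w^n=e^{-\pi^2/8}$, summation gives
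$$(a_{2n}-\tilde a_{2n})-w^n(a_n-\tilde a_n)\ge cL(m)-C/m.$$
The left side is at most $2\Delta_n$, because $\cos(\theta z)1\{|z|\le m\}$ is a mixture of indicators of symmetric intervals. This proves (5.1).

For bounded $x$, (5.2) is trivial because $\delta(xm)\le L(m)$. For large $x$ put $y=xm$, and take the largest integer $J$ with $4^{J^2}\le x^2/8$. Then $\log J\ge c\log\log(e^ex)$. Let $s_j=4^{Jj}n$ and $M=\max_{1\le j\le J}|W_{s_j}|/\sqrt{s_j}$.

Take $W^*$ as in Section 4. Up to time $s_J$ its truncation levels are at most $y/2$, so its step variances are at most
$$1-E\big[|X|(|X|-\sqrt{t_i})^+\big]\le1-\delta(y)/2.$$
By Anderson's inequality [1], decreasing a Gaussian covariance increases the probability of a symmetric convex set. Theorem 1 therefore gives, for every $h>0$,
$$\Delta_n+CL(m)\ge P\big(h<M\le h(1+\delta(y)/4)\big).$$

Now $M$ is within $O(J2^{-J})$ in mean of the maximum modulus of $J$ independent standard normal variables. Hence $\log M$ lies, with probability at least $\frac12$, in an interval of length $C/\log J$. Covering this interval by intervals of length $\log(1+\delta(y)/4)$ proves (5.2). ∎

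**COROLLARY.** *Let $X$ have mean zero and identity covariance.*

(a) *Each of $\Delta_n\to0$ and $\Delta_n^*\to0$ is equivalent to (1.4).*

(b) *For $0<\alpha<\frac12$, $\Delta_n=O(n^{-\alpha})$ if and only if $\delta(x)=O(x^{-2\alpha})$.*

(c) *$\Delta_n=O(n^{-1/2})$ if and only if $E|X|^3<\infty$.*

PROOF. The supremum in (1.3) lies between $\limsup_{y\to\infty}\delta(y)\log\log y$ and $\sup_{y\ge\sqrt n}\delta(y)\log\log(e^ey)$. Since $L(x)\to0$, Theorems 2 and 3 give (a). For (b) use $\delta(x)\le L(x)=x^{-1}\int_0^x\delta$. For (c) use in addition that $xL(x)$ increases to $E|X|^3$. ∎

REMARK. For convex sets which are not symmetric, part (a) settles convergence, but the exact order of $\Delta_n^*$ is not determined here. The dependence of the constants on $d$ has not been tracked.

**6. Empirical and inverse empirical processes.** Let $Z_k$ be either $\sqrt N(F_N(k/N)-k/N)$ or $\sqrt N(U_{k,N-1}-k/N)$. Here $F_N$ is the empirical distribution function of $N$ independent uniform variables, and $U_{k,N-1}$ is the $k$th order statistic of $N-1$ of them. Let $W_0$ be the tied-down Wiener process.

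**THEOREM 4.** *For $0<\theta<1$, $1\le n\le\theta N$ and arbitrary positive weights $q_k$, the Kolmogorov distance between*
$$\max_{n\le k\le\theta N}|Z_k|/q_k\qquad\text{and}\qquad\max_{n\le k\le\theta N}|W_0(k/N)|/q_k$$
*is at most $C_\theta n^{-1/2}$.*

PROOF. The sequence $\sqrt NZ_k$ is distributed as a walk with centered Poisson or exponential steps, conditioned on $S_N=0$. Up to time $l=[\theta N]$ its law has a density $h_N(S_l)$ with respect to the unconditioned law. By Stirling's formula, $h_N$ is uniformly within $C_\theta N^{-1/2}$ of the corresponding Gaussian density ratio
$$h(z)=(1-l/N)^{-1/2}\exp\{-z^2/(2(N-l))\}.$$
This is a mixture, of total mass at most $C_\theta$, of indicators of symmetric intervals. Each such indicator is one more constraint at time $l$, so Theorem 2 applies. ∎
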